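# Least Favourable Dependence in Partially Linear Hazard Regression with Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal hazard models leave the dependence among a subject's failure times unspecified. We ask how much information about the covariate effects is then guaranteed, and which estimator secures it. We consider the partially linear varying-coefficient model with a fixed number $J$ of failure types, bounded baseline covariates, smooth hazards, and censoring that is independent for each type separately. We find the exact local asymptotic minimax risk over all dependence structures. It is governed by the supremum of the marginal scores in the convex order. Given a uniformly consistent estimate of the distribution of loss to follow-up, a weighted residual correction attains the bound for regression coefficients and for integrals of the coefficient functions. Under a mild condition on nearly tied exposures, it also does so for kernel-smoothed values at almost every point. Working independence is not minimax in general. For root-$n$ targets, the worst-case variance of its efficient version exceeds the bound by a factor of at most $(1+\sqrt J)^2/4$, and this constant is attained.

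*Keywords:* Convex order; Fréchet class; Marginal hazard model; Minimax estimation; Varying coefficients; Working independence.

## 1. Introduction

Many follow-up studies record several failure times on each subject, such as the times to different diseases or to loss of vision in each eye. Little is usually known about how these times are related. The marginal approach therefore models each hazard separately and fits the model as though the times were independent; see Wei, Lin and Weissfeld (1989) and Spiekerman and Lin (1998).

Cai, Fan, Jiang and Zhou (2008), referred to below as CFJZ, applied this approach to the model

$$\lambda_j(t,X)=\lambda_{0j}(t)\exp\{\beta^TW_j+\alpha(V_j)^TZ_j\},\qquad j=1,\dots,J. \tag{1.1}$$

Here $X$ collects all covariates of a subject, $V_j$ is a scalar exposure, and $\alpha$ is a $p$-vector of unknown functions. Their limiting variance for the local estimator of $\alpha$ has no term for correlation between failure types, and they remark that such correlation costs nothing. The reason is that two different exposure values seldom fall in one smoothing window.

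In their analysis of the Framingham Heart Study, however, the exposure is the birth cohort, which is shared by a participant's two endpoints. Cross-type terms, such as those retained by Cai, Fan, Zhou and Zhou (2007), then need not vanish. This raises a question about all estimators: *how much information is guaranteed whatever the dependence, and which estimator secures it?*

Earlier work on efficiency mostly concerns a given dependence structure. Cai and Prentice (1995) and Gray and Li (2002) weighted the estimating equations. Cai, Fan, Zhou and Zhou (2007) combined type-specific local estimators. Yu and Lin (2008) showed that working independence is best within a class of kernel equations. For parametric margins, Medovikov, Panchenko and Prokhorov (2024) estimated a smooth copula to reach the information bound at that copula. Our question is instead of the kind posed by Huber (1964), with the set of all couplings in place of a contamination neighbourhood.

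The closest results come from economics. Cocci and Plagborg-Møller (2021) minimized the worst-case variance of a combination of asymptotically normal moments with unknown correlations. With one parameter, their solution keeps a single moment. De Oliveira, Ishii and Lin (2026) studied finite decision problems with known marginal experiments and unknown correlation. With two states, they showed that the worst joint experiment is the Blackwell supremum, and that an optimal rule assigns each local comparison to the best source. That supremum comes from the lattice structure of the convex order (Kertz and Rösler 1992; Bertschinger and Rauh 2014). Our Lemma 1 is the counterpart of their result for scores.

The statistical problem has further difficulties. The marginal laws are unknown, the nuisance parameters are infinite dimensional, and the guaranteed information is not a quadratic form. Nuisance scores therefore cannot be removed by orthogonal projection. To our knowledge, the minimax risk over dependence structures has not been determined even for the marginal Cox model with constant coefficients.

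Under the conditions in Appendix I, we determine this risk for model (1.1) and attain it. For scalar $Z_j$, we characterize exactly when unknown dependence costs nothing in estimating $\alpha$. We also find the largest possible loss from efficient working independence. In contrast to the normal case, keeping the best single failure type can waste almost half of the guaranteed information when $J=2$.

Section 2 describes the estimator and Section 3 gives its asymptotic properties. Section 4 evaluates the bound, and Section 5 treats two designs. Conditions are listed in Appendix I and proofs are in Appendix II.

## 2. Minimax Estimation under Unspecified Dependence

We observe $n$ independent subjects. The covariate vector $X$ includes a planned end of follow-up $A_j\in(0,1]$ for each type. The failure time $T_j$ has hazard (1.1) given $X$. Loss to follow-up occurs at a time $C_j$ with unknown hazard $\mu_j(t,X)\ge0$ and survival function $G_j(t,X)$. We assume that $T_j$ and $C_j$ are independent given $X$, and we assume nothing about the relation between different types.

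The data for type $j$ are $O_j=(\min(T_j,C_j,A_j),\Delta_j)$, where $\Delta_j$ indicates an observed failure. Let $N_j$ and $Y_j$ be the failure counting process and the at-risk process. Let $M_j$ and $M_j^c$ be the marginal martingales for failure and for loss.

Write $\eta_j=\log\lambda_j$. Then $\eta=(\eta_1,\dots,\eta_J)$ belongs to the linear space $\mathcal G$ of vectors

$$g_j(t,X)=\gamma_j(t)+b^TW_j+a(V_j)^TZ_j$$

with continuous $\gamma_j$ and $a$. Let $\theta$ consist of $\eta$, $\mu$ and the law of $X$. Let $\mathcal P(\theta)$ be the set of all laws of $(X,O_1,\dots,O_J)$ under which each $(X,O_j)$ has the law prescribed by $\theta$. Every such law is allowed by the model, since $(T_j,C_j)$ can be drawn from its conditional law given $(X,O_j)$.

Fix $X=x$, and let $s=(s_1(O_1),\dots,s_J(O_J))$ have centred, square-integrable components. Let $q_j$ be the decreasing function on $(0,1)$ that has the distribution of $s_j$. Put $L_j(u)=\int_0^uq_j$, and let $L$ be the least concave majorant of $\max_jL_j$. Define

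$$\|s\|_+^2=\int_0^1\Big(\sum_jq_j\Big)^2du,\qquad \|s\|_\vee^2=\int_0^1L'(u)^2\,du. \tag{2.1}$$

The first quantity is the largest variance of $\sum_js_j$ over all couplings. The second is the variance of the smallest distribution that dominates every $s_j$ in the convex order.

Perturbing $\eta_j$ in a direction $g_j$, and $\log\mu_j$ in a direction $c_j$, gives the marginal score

$$s_j(g,c)=\int g_j\,dM_j+\int c_j\,dM_j^c .$$

For square-integrable weights $w=(w_j(t))$ and bounded directions $g$, put

$$D_x(w)=\|s(w,0)\|_+,\qquad F_x(g)=\inf_{c\ \rm bounded}\|s(g,c)\|_\vee,\qquad \mathcal I(g)=E\,F_X(g)^2. \tag{2.2}$$

We call $\mathcal I(g)$ the *guaranteed information* in the direction $g$. The infimum over $c$ accounts for the unknown law of loss to follow-up, and it disappears when there is no such loss. Under independence the information would be $\|g\|^2=E\|g\|_X^2$, where $\|\cdot\|_x$ is the norm of

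$$\langle g,w\rangle_x=\sum_j\int_0^1g_jw_j\,E\{Y_j(t)\mid X=x\}\lambda_j\,dt .$$

We consider two kinds of linear target:

$$\tau(\eta)=l^T\beta+\int_0^1\omega(v)^T\alpha(v)\,dv,\qquad \omega\in L^2,\quad (l,\omega)\ne0, \tag{2.3}$$

$$\tau_n(\eta)=h^{1/2}\int K_h(v-v_0)\alpha_1(v)\,dv,\qquad K_h=K(\cdot/h)/h . \tag{2.4}$$

Here $\alpha_1$ is the first component of $\alpha$. The factor $h^{1/2}$ puts both targets on the root-$n$ scale.

Let $\mathcal G_k\subset\mathcal G$ consist of the elements whose $\gamma_j$ and $a$ are linear splines on $k$ equal intervals. Take $k^4/n\to\infty$ and $k^3/n\to0$. The estimator of either target is computed as follows.

1. *Pilot fit.* Set aside $n_0$ subjects, where $n^{2/3}\le n_0=o(n)$. From them compute $\tilde\eta$ as in step 2, together with estimates $\tilde G_j$ of $G_j$. A tilde will mark quantities computed under these estimates. Sums over $i$ below refer to the remaining subjects, whose number we again denote by $n$.

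2. *Working independence fit.* Let $\hat\eta$ maximize, over $g\in\mathcal G_k$,
$$\ell(g)=n^{-1}\sum_{i,j}\Big\{\int g_j\,dN_{ij}-\int Y_{ij}e^{g_j}dt\Big\}.$$

3. *Minimax weights.* Choose functions $w_i=(w_{ij}(t))_j$ that solve the convex problem
$$\hat\sigma^2=\min\ n^{-1}\sum_i\tilde D_{X_i}(w_i)^2\quad\text{subject to}\quad n^{-1}\sum_i\langle g,w_i\rangle^{\sim}_{X_i}=\tau(g)\ \text{ for all } g\in\mathcal G_k. \tag{2.5}$$
If there are several solutions, take the one of least Hilbert norm. Let $\bar w_{ij}$ be $w_{ij}$ clipped to $[-k\hat\sigma,k\hat\sigma]$.

4. *Correction.* Put
$$\hat\tau=\tau(\hat\eta)+n^{-1}\sum_{i,j}\int\bar w_{ij}\,\{dN_{ij}-Y_{ij}e^{\hat\eta_j}dt\}. \tag{2.6}$$

All steps are well defined with probability tending to one. Otherwise we set $\hat\tau=0$. No step estimates the dependence.

## 3. Asymptotic Properties

We assess an estimator by its local asymptotic risk $\mathcal R$, defined in (A.1). This is the limiting truncated mean squared error, multiplied by $n$ and maximized over local changes of the margins and over *all* couplings of them. Put

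$$\sigma^2(\tau)=\sup_{0\ne g\in\mathcal G}\frac{\tau(g)^2}{\mathcal I(g)} . \tag{3.1}$$

**Theorem 1.** *Assume Conditions (i)–(iv), and let $\tau$ be as in (2.3).*

(a) *Every sequence of estimators has $\mathcal R\ge\sigma^2(\tau)$.*

(b) *The estimator (2.6) has $\mathcal R=\sigma^2(\tau)$.*

(c) *Along every local sequence of laws, $\hat\sigma\to\sigma(\tau)$ in probability. For $z>0$, the interval $\hat\tau\pm z\hat\sigma/\sqrt n$ has asymptotic coverage at least $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.*

For the target (2.4), the infinite-dimensional supremum in (3.1) reduces to a finite-dimensional one. Divide the failure types of a subject into the tie classes $B_j=\{j':V_{j'}=V_j\}$. For a class $B$ and $\delta\in\mathbb R^p$, let $z_B(\delta)$ be the direction with components $\delta^TZ_j1(j\in B)$. With $f_j$ the density of $V_j$, define

$$I(v,\delta)=\sum_jf_j(v)\,E\big[\,|B_j|^{-1}F_X\{z_{B_j}(\delta)\}^2\mid V_j=v\big],\qquad I(v)=\inf_{\delta_1=1}I(v,\delta). \tag{3.2}$$

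**Theorem 2.** *Assume Conditions (i)–(vi), and let $\nu_0=\int K^2$. For almost every $v_0\in(0,1)$, the conclusions of Theorem 1 hold for the target (2.4), with $\sigma^2(\tau)$ replaced by $\nu_0/I(v_0)$.*

**Remark 1.** As an estimator of $\alpha_1(v_0)$, $h^{-1/2}\hat\tau$ has the same leading bias $\frac12h^2\alpha_1''(v_0)\int v^2K$ as the estimator of CFJZ. Theorem 2 compares all estimators of this smoothed value. Their smallest worst-case variance is $\nu_0/\{nhI(v_0)\}$.

For independent failure types the local information matrix is

$$\Gamma(v)=\sum_jf_j(v)E(\Delta_jZ_jZ_j^T\mid V_j=v).$$

**Corollary 1.** *Assume Conditions (i)–(iii), and let $p=1$. For almost every $v$,*

$$\Gamma(v)/J\le I(v)\le\Gamma(v).$$

*Moreover, $I(v)=\Gamma(v)$ if and only if the following holds for each $j$ with $f_j(v)>0$: given $V_j=v$, the class $B_j$ almost surely contains at most one type with a nonzero $Z$.*

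Thus dependence is free exactly when informative failure types do not share an exposure value. Otherwise no estimator can guarantee the variance that is attainable under independence.

We next consider working independence. For $\tau$ as in (2.3), let $g^\circ$ be the element of the closure of $\mathcal G$ with $\tau(g)=E\langle g,g^\circ\rangle_X$. Then $\sum_j\int g_j^\circ dM_j$ is the efficient influence function for independent failure types. Its variance under independence is $\sigma_0^2=\|g^\circ\|^2$. Its largest variance over $\mathcal P(\theta)$ is $\sigma_{\rm WI}^2=E\,D_X(g^\circ)^2$.

**Theorem 3.** *Under Conditions (i)–(iii), the uncorrected estimator $\tau(\hat\eta)$ has this influence function. Furthermore, $\sigma_0^2\le\sigma^2(\tau)\le\sigma_{\rm WI}^2\le J\sigma_0^2$, and*

$$\sigma_{\rm WI}^2\le\frac{(1+\sqrt J)^2}{4}\,\sigma^2(\tau). \tag{3.3}$$

*For every $J$ there is a model satisfying these conditions in which (3.3) is an equality.*

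**Remark 2.** The constant in (3.3) is about $1.46$ for pairs and $2.25$ for $J=4$. It compares two worst cases. An estimator that learns the dependence may beat (2.6) when the dependence is favourable, but by Theorem 1(a) it cannot have a smaller worst case.

## 4. Evaluation of the Bound

Suppose that there is no loss to follow-up, so that all censoring times are recorded. Then (3.2) can be evaluated directly.

Put $\Lambda_j=\int_0^{A_j}\lambda_j\,dt$. Given $X$, the residual $-M_j(1)$ is an increasing function of a unit exponential variable $E_j$. It equals $E_j-1$ when $E_j\le\Lambda_j$, and $\Lambda_j$ otherwise. Its integral over the event $\{E_j>y\}$ is $e^{-y}\min(y,\Lambda_j)$. Hence a direction with time-constant components $z_j$ has

$$L_j(u)=\begin{cases}|z_j|\,u\min(-\log u,\Lambda_j),&z_j\le0,\\[2pt] z_j\,(1-u)\min\{-\log(1-u),\Lambda_j\},&z_j>0.\end{cases} \tag{4.1}$$

To obtain $F_x^2$, take the least concave majorant of these $J$ curves and integrate its squared slope.

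For example, let $p=1$, and let $V$ and $Z$ be shared by all types, with $V$ having density $f$. The curves (4.1) are then ordered, and

$$I(v)=f(v)\,E\big\{Z^2\max_jP(\Delta_j=1\mid X)\ \big|\ V=v\big\}. \tag{4.2}$$

The formula for $\Gamma(v)$ is the same with a sum in place of the maximum.

When the curves cross, several types can contribute. The proof of Lemma 1 shows how: type $j$ is used only at those quantiles of its score at which $L_j$ touches the majorant.

## 5. Examples

### 5.1. Paired treatments

Let $J=2$ and $W_1=-W_2=\xi$, where $\xi$ is a fair random sign independent of the other covariates. Take $A_j=1$ and no loss to follow-up. We evaluate the bound for $\tau=\beta$ at $\beta=0$ and $\alpha=0$, with a common cumulative baseline $\Lambda_0$. The baselines and $\alpha$ remain unknown to the statistician. Put $\Lambda=\Lambda_0(1)$.

For any nuisance direction $g$, symmetry gives $\mathcal I(W+g)=\mathcal I(W-g)$. Since $\mathcal I$ is convex by Lemma 2,

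$$\sigma^{-2}(\beta)=\mathcal I(W). \tag{5.1}$$

Suppose that $\Lambda\ge1$. On $[0,1/e]$ we have $u\min(-\log u,\Lambda)\ge u\ge-(1-u)\log(1-u)$. The majorant of (4.1) therefore follows one curve up to its maximum at $1/e$, is flat up to $1-1/e$, and then follows the other curve. Integration gives

$$\sigma^{-2}(\beta)=4/e-2e^{-\Lambda}. \tag{5.2}$$

The minimax estimating function is also explicit. Write $M_j^-=\max\{-M_j(1),0\}$, so that $2E(M_j^-)^2$ equals the right side of (5.2). The weights

$$w_j(t)=W_j\min\{1,e^{\Lambda_0(t)-1}\}$$

satisfy $\int w_j\,dM_j=W_j(e^{-1}-M_j^-)$. The sum of these integrals is $\xi(M_2^--M_1^-)$, which has variance at most $2E(M_1^-)^2$ under every coupling. Also $E\langle g,w\rangle_X=2E(M_1^-)^2\,b$ for all $g\in\mathcal G$. These weights therefore attain (5.2). The minimax rule is to *truncate the martingale residuals at zero*.

**Table 1.** Reciprocal of the worst-case variance per pair, in the limit $\Lambda\to\infty$.

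| Procedure | Value |
|---|---|
| One member of each pair | $1$ |
| Working independence | $12/\pi^2\approx1.216$ |
| Minimax | $4/e\approx1.472$ |

The second entry holds because the difference of two oppositely ordered unit exponential variables has variance $\pi^2/3$.

Now suppose that $\Lambda\le\log2$. The flat part of the majorant is then $[1-e^{-\Lambda},e^{-\Lambda}]$, and

$$\sigma^{-2}(\beta)=2\{1-(1+\Lambda^2)e^{-\Lambda}\}.$$

As $\Lambda\to0$, this is asymptotic to the independence information $2(1-e^{-\Lambda})$. Selecting one member then loses almost half of the guaranteed information.

### 5.2. The Framingham design

In the application of CFJZ, all regression covariates belong to the participant, and one model is fitted to coronary heart disease and stroke together. The next result covers designs of this kind and allows unknown loss to follow-up.

**Corollary 2.** *Assume Conditions (i)–(iii). Suppose that $W_j,Z_j,V_j,A_j$ and $\mu_j$ do not depend on $j$, and that the cumulative baselines satisfy $\Lambda_{0j}\le\Lambda_{01}$ on $[0,1]$. Then, for every $\tau$ in (2.3), $\sigma^2(\tau)$ equals the univariate information bound based on type 1 alone.*

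In such a design the rarer endpoints add no guaranteed information. Any gain from pooling them depends on the actual dependence being favourable.

## 6. Discussion

A sandwich variance keeps working independence valid under any dependence, but it does not make the estimator minimax. The bound $\sigma^2(\tau)$ depends only on the margins. It can therefore be used to plan a study before anything is known about the association between endpoints.

Three limitations should be noted. First, the laws used in the lower bound may be singular, and their dependence may vary with the covariates. A narrower class could have a smaller minimax risk. Second, when there is loss to follow-up, these laws may link the failure time of one type with the censoring time of another. If the whole failure vector is assumed independent of the whole censoring vector, our upper bound still holds, but we have not shown that it is sharp. This distinction does not arise without loss to follow-up. Third, the results are asymptotic, and we have not studied (2.6) numerically.

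## Appendix I: Notations and Conditions

(i) $J$ is fixed. The covariates do not depend on time, and $W_j$, $Z_j$ and $\mu_j$ are bounded. Each $V_j$ has a bounded density $f_j$ on $[0,1]$.

(ii) The functions $\alpha$ and $\log\lambda_{0j}$ are twice continuously differentiable on $[0,1]$.

(iii) For some $c_0>0$ and all $g\in\mathcal G$,
$$\|g\|^2\ge c_0\Big(\sum_j\int\gamma_j^2+|b|^2+\int|a|^2\Big).$$

(iv) $\tilde G_j(\cdot,x)$ is a survival function computed from the pilot values of $(X,O_j)$, and $\sup_{t\le A_j,\,x}|\tilde G_j-G_j|\to0$ in probability under $\theta$.

(v) $\varrho(\epsilon)=\max_{j,j'}\operatorname{ess\,sup}_vP(0<|V_{j'}-V_j|\le\epsilon\mid V_j=v)\to0$ as $\epsilon\to0$.

(vi) $K$ is a symmetric, twice continuously differentiable density on $\mathbb R$ with support in $[-1,1]$, and $h\asymp n^{-1/5}$.

Condition (iii) is an identifiability condition. Condition (iv) requires no rate. For example, the Kaplan–Meier estimator suffices if loss to follow-up does not depend on $X$ and $P(A_j=1)>0$. Condition (v) allows any pattern of exact ties.

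A *local perturbation* is a sequence $(g_n,c_n)$, with $g_n\in\mathcal G$ and $c_{nj}(t,x)$ measurable, that has two properties.

- The component functions of $g_n$ have continuous second derivatives that are uniformly $O(\sqrt n)$.
- There is an envelope $\bar g_n(x)\ge|g_{nj}(t,x)|+|c_{nj}(t,x)|$ with $E\bar g_n(X)^2=O(1)$ and $\sup\bar g_n=o(\sqrt n)$.

Let $\theta_{n,u}$ have log hazards $\eta_{n,u}=\eta+ug_n/\sqrt n$, loss hazards $\mu_j\exp(uc_{nj}/\sqrt n)$, and the same law of $X$ as $\theta$. A *local sequence of laws* is any sequence $P_n\in\mathcal P(\theta_{n,u_n})$ with $u_n$ bounded. The risk of estimators $\check\tau_n$ of targets $\tau_n$ is

$$\mathcal R=\sup_{(g_n,c_n)}\ \lim_{m\to\infty}\ \limsup_{n\to\infty}\ \sup_{|u|\le m}\ \sup_{P\in\mathcal P(\theta_{n,u})}E_P\min\big[n\{\check\tau_n-\tau_n(\eta_{n,u})\}^2,m\big]. \tag{A.1}$$

## Appendix II: Proofs of Theorems

The letter $C$ without a subscript denotes a constant. By (i) and (ii), $\|\cdot\|_x$ is equivalent to the Lebesgue $L^2$ norm on the intervals $[0,A_j]$, uniformly in $x$.

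For fixed $x$, let $\mathcal H$ be the space of centred, square-integrable vectors $\psi=(\psi_j(O_j))$. Give it the inner product $\sum_jE\psi_js_j$ and the corresponding norm $|\psi|$.

**Lemma 1.** *Let $\psi,s\in\mathcal H$, with $s$ bounded.*

(a) *$\|\psi\|_+^2$ is the maximum of $E(\sum_j\psi_j)^2$ over all couplings. It defines a norm with $|\psi|\le\|\psi\|_+\le\sqrt J|\psi|$.*

(b) *There is a joint law of $(S,O_1,\dots,O_J)$, with the given margins for the $O_j$, such that $E(S\mid O_j)=s_j$, $ES^2=\|s\|_\vee^2$ and $|S|\le\max_j\|s_j\|_\infty$.*

(c) $\|s\|_\vee=\sup\{\sum_jE\psi_js_j:\|\psi\|_+\le1\}$.

(d) *Setting components of $s$ to zero does not increase $\|s\|_\vee$. Also $\max_jEs_j^2\le\|s\|_\vee^2\le\int\max_jq_j^2$.*

*Proof.* (a) By the Hardy–Littlewood inequality, the comonotone coupling maximizes every cross moment. A maximum of seminorms is a seminorm. The two bounds follow from the independent coupling and from the Cauchy–Schwarz inequality.

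(b) Put $L_*=\max_jL_j$ and $q=L'$. At almost every point, $L_*'$ equals one of the $q_j$. On the contact set $\{L=L_*\}$ we have $q=L_*'$ almost everywhere. On each complementary interval, $q$ is the average of $L_*'$ over that interval. Hence $|q|\le\max_j\|s_j\|_\infty$, and Jensen's inequality gives the upper bound in (d).

Let $S=q(U)$ with $U$ uniform. Since $L\ge L_j$, with equality at $0$ and $1$, $S$ dominates $s_j$ in the convex order. By Strassen's (1965) theorem, this order is equivalent to the existence of a coupling with $E(S\mid s_j)=s_j$. Draw $O_j$ from its conditional law given $s_j$, and make the $J$ constructions conditionally independent given $S$. This proves (b).

(c) Under the law in (b),
$$\sum_jE\psi_js_j=E\Big(S\sum_j\psi_j\Big)\le\|s\|_\vee\|\psi\|_+ .$$
For the converse, the finite measure $\nu=-dq$ on $(0,1)$ is carried by the contact set. Write $\nu=\sum_j\nu_j$, with $\nu_j\geq 0$ carried by $\{L=L_j\}$, and put
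$$r_j(u)=\int\{1(u\le y)-y\}\,\nu_j(dy).$$
The $r_j$ are decreasing and centred, and their sum is $q$ almost everywhere. By Fubini's theorem,
$$\sum_j\int r_jq_j=\sum_j\int L_j\,d\nu_j=\int L\,d\nu=\int q^2 .$$
Randomizing at atoms, choose uniform variables $U_j$ with $s_j=q_j(U_j)$. Put $\psi_j=E\{r_j(U_j)\mid O_j\}$. Then $\sum_jE\psi_js_j=\int q^2$.

Given any coupling of the $O_j$, draw each $U_j$ from its conditional law given $O_j$, independently. Jensen's inequality and (a) give
$$E\Big(\sum_j\psi_j\Big)^2\le E\Big\{\sum_jr_j(U_j)\Big\}^2\le\int q^2 .$$
This proves (c).

(d) Centred decreasing functions have nonnegative inner products. Deleting components therefore does not increase $\|\cdot\|_+$, and by (c) the same is true of $\|\cdot\|_\vee$. Keeping a single component gives the lower bound. ∎

The law in (b) can be chosen measurably in $x$. Indeed, two probability kernels that are pointwise convex ordered admit a kernel of martingale couplings (Leskelä and Vihola 2017, Theorem 1.3).

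**Lemma 2.** *For bounded $g$,*
$$F_x(g)=\sup\{\langle g,w\rangle_x:D_x(w)\le1\}.$$
*In particular, $F_x$ is a norm with $J^{-1/2}\|g\|_x\le F_x(g)\le\|g\|_x$, and it extends by continuity to square-integrable $g$.*

*Proof.* We use the martingale representation for a single marked jump (Davis 1976). Every centred, square-integrable function of $O_j$ is an orthogonal sum $\int w_j\,dM_j+\int c_j\,dM_j^c$ with deterministic square-integrable integrands.

Consider the functional $s(w,0)\mapsto\langle g,w\rangle_x$ on the subspace $\{s(w,0)\}$ of $\mathcal H$. By the representation, its continuous extensions to $\mathcal H$ are exactly the inner products with the vectors $s(g,c)$. By the Hahn–Banach theorem, its norm with respect to $\|\cdot\|_+$ is the smallest norm of such an extension. Bounded $c$ are dense, so Lemma 1(c) gives the identity. The bounds follow from Lemma 1(a). ∎

Enumerate the vectors of polynomials with rational coefficients, starting with zero. Let $F_x^{(m)}(g)$ be the minimum of $\|s(g,c)\|_\vee$ over the first $m$ of these vectors $c$. By density,

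$$\|g\|_x\ge F_x^{(m)}(g)\downarrow F_x(g). \tag{A.2}$$

For each $m$, the first minimizing $c$ is bounded and measurable in $x$.

**Lemma 3.** *Suppose that $(\eta',G')$ is within $\epsilon$ of $(\eta,G)$ in the supremum norm, with $\epsilon$ small. Let primes denote the corresponding quantities, with $F'_x$ defined as the dual norm of $D'_x$. Then, uniformly in $x$,*
$$|\langle g,w\rangle'_x-\langle g,w\rangle_x|\le C\epsilon\|g\|_x\|w\|_x,$$
*and the ratios $D_x'/D_x$ and $F_x'/F_x$ are $1+O(\sqrt\epsilon)$ uniformly in their arguments.*

*Proof.* The first claim is immediate. The quantile coupling minimizes $L^2$ distance. For the claim about $D'_x$ it therefore suffices to couple $\psi_j=\int w_j\,dM_j$ and its primed version at $L^2$ distance at most $C\sqrt\epsilon\|w\|_x$.

First change only $G_j$. Keep $T_j$ fixed and couple the loss times by quantiles. The martingale isometry gives
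$$E(\psi_j-\psi_j')^2\le C\int_0^{A_j} w_j^2|G_j-G_j'|\,dt\le C\epsilon\|w\|_x^2 .$$

Next change only $\eta_j$. Keep the loss time fixed, merge all failure times beyond $1$ into one point, and couple the failure times maximally. When they agree, only the compensators differ, and by at most $C\epsilon\|w\|_x$. The likelihood ratio of the two failure laws is $1+O(\epsilon)$. Hence, on the event of disagreement, each failure time has a subprobability law bounded by $C\epsilon$ times its own law. This event contributes at most $C\epsilon\|w\|_x^2$ to the squared distance.

The claim about $F'_x$ follows by duality. ∎

In the next two lemmas, $\tau_n$ is any sequence of nonzero linear functionals with $\sigma(\tau_n)$ bounded. Thus $|\tau_n(g)|\le C\|g\|$.

**Lemma 4.** *Suppose that a local perturbation satisfies $\tau_n(g_n)\to\dot\tau\ne0$ and $\limsup_nE\|s(g_n,c_n)\|_\vee^2\le I$. Then every sequence of estimators has $\mathcal R\ge\dot\tau^2/I$.*

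*Proof.* Write $s=s(g_n,c_n)$ and $t=u/\sqrt n$. Given $X$, the likelihood ratio of $O_j$ under $\theta_{n,u}$ with respect to $\theta$ has the expansion
$$1+ts_j+\rho_j,\qquad |s_j|\le C\bar g_n,\quad |\rho_j|\le Ct^2\bar g_n^2,\quad E(\rho_j\mid X)=0 .$$
This follows by Taylor expansion of the counting process likelihood, because the hazards are bounded and $t\sup\bar g_n\to0$.

Fix $\epsilon\in(0,1)$. Given $X$, generate the data as follows.

- With probability $1-\epsilon$, draw $(S,O_1,\dots,O_J)$ from the law in Lemma 1(b), tilted by the density $1+tS$.
- With probability $\epsilon$, draw the $O_j$ independently, with densities $1+ts_j+\rho_j/\epsilon$ relative to their laws under $\theta$.

All these densities are positive for large $n$. The marginal density of $O_j$ is
$$(1-\epsilon)(1+ts_j)+\epsilon(1+ts_j+\rho_j/\epsilon)=1+ts_j+\rho_j .$$
The resulting law therefore belongs to $\mathcal P(\theta_{n,u})$.

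Now reveal which branch was used, and reveal $S$ in the first branch. This can only lower the minimax risk. The likelihood ratio for one subject is then $1+t\dot\ell+R$, where
$$E\dot\ell=ER=0,\qquad|\dot\ell|\le C\bar g_n,\qquad|R|\le C_\epsilon t^2\bar g_n^2 .$$
By Lemma 1(d),
$$E\dot\ell^2=(1-\epsilon)E\|s\|_\vee^2+\epsilon E|s|^2\le(1+J\epsilon)E\|s\|_\vee^2 .$$
Also $E\dot\ell^2\ge\mathcal I(g_n)\ge\tau_n(g_n)^2/\sigma^2(\tau_n)$. Pass to a subsequence along which $E\dot\ell^2\to I_\epsilon\in(0,(1+J\epsilon)I]$.

Since $E\bar g_n^4=o(n)$, we have $\sum_iR_i\to0$ and $n^{-1}\sum_i\dot\ell_i^2\to I_\epsilon$ in probability. The log likelihood ratio is therefore
$$un^{-1/2}\sum_i\dot\ell_i-u^2I_\epsilon/2+o_p(1),$$
and $n^{-1/2}\sum_i\dot\ell_i$ converges to $N(0,I_\epsilon)$ by Lindeberg's theorem.

The family is thus locally asymptotically normal, and its target is $\tau_n(\eta)+u\{\dot\tau+o(1)\}/\sqrt n$. By the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), the risk for each truncated quadratic loss is at least the expectation of that loss under $N(0,\dot\tau^2/I_\epsilon)$. Remove the truncation and let $\epsilon\to0$. ∎

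**Lemma 5.** *Assume Conditions (i)–(iv). Consider a local sequence of laws, with log hazards $\eta_n$. Let $\mathcal X$ be generated by the pilot data and all covariates. Then*

$$\hat\sigma^2=\{1+o_p(1)\}\sup_{0\ne g\in\mathcal G_k}\tau_n(g)^2/\mathcal I(g), \tag{A.3}$$

*and $\sqrt n\{\hat\tau-\tau_n(\eta_n)\}=S_n+o_p(1)$. Given $\mathcal X$, $S_n$ is a sum of independent centred variables. These are bounded by an $\mathcal X$-measurable $o_p(1)$, and their total variance is $v_n\le\hat\sigma^2+o_p(1)$.*

*Proof.* In this proof, hazards and martingales are those of the local sequence. For arrays of functions, put
$$[g,w]=n^{-1}\sum_{i,j}\int g_{ij}w_{ij}Y_{ij}\lambda_{ij}\,dt,\qquad (g,w)=n^{-1}\sum_{i,j}\int g_{ij}w_{ij}E(Y_{ij}\mid X_i)\lambda_{ij}\,dt .$$

*Step 1: the spline fit.* This step follows the usual concavity argument; see Huang, Kooperberg, Stone and Truong (2000).

By (iii) and the inverse inequality for linear splines, $\|g\|_\infty\le C\sqrt k\|g\|$ on $\mathcal G_k$. An orthonormal basis $(\phi_l)$ of $\mathcal G_k$ therefore satisfies $\sum_l\phi_{lj}^2\le Ck$ pointwise. The Gram matrices of $[\cdot,\cdot]$ and $(\cdot,\cdot)$ differ from their mean by $O_p(k/\sqrt n)$ in Frobenius norm. By Lemma 3, that mean differs from the identity by $o(1)$ in operator norm. Hence, uniformly on $\mathcal G_k$,

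$$[g,g]=\{1+o_p(1)\}\|g\|^2,\qquad(g,g)=\{1+o_p(1)\}\|g\|^2. \tag{A.4}$$

Let $\eta^k$ be the spline interpolant of $\eta_n$, and put $d_2=\eta^k-\eta_n$. Then $\|d_2\|_\infty\le Ck^{-2}$. The derivative of $\ell$ at $\eta^k$ in the direction $g$ is
$$n^{-1}\sum_{i,j}\int g_j\,dM_{ij}+[g,1-e^{d_2}].$$
As a functional of $g$, it has norm $O_p(\sqrt{k/n}+k^{-2})=O_p(\sqrt{k/n})$, whatever the dependence within subjects.

On a ball of radius $C\sqrt{k/n}$ around $\eta^k$, the supremum distance to $\eta_n$ tends to zero. By (A.4), the Hessian of $\ell$ on this ball is at most $-\frac12$ times the identity, with probability tending to one. Concavity now gives, for $d_1=\hat\eta-\eta^k$,

$$\|d_1\|=O_p(\sqrt{k/n}),\qquad\|d_1\|_\infty=O_p(k/\sqrt n). \tag{A.5}$$

Since $k^2/n_0\to0$, the same argument shows that $\|\tilde\eta-\eta\|_\infty=o_p(1)$. The laws of the type-$j$ pilot data under $\theta_{n,u_n}$ and under $\theta$ have squared Hellinger distance $O(n_0/n)$. Condition (iv) therefore continues to hold, and Lemma 3 applies to the pilot estimates.

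*Step 2: the value of (2.5).* Fix $g\in\mathcal G_k$ with $\|g\|=1$. The variables $F_{X_i}(g)^2$ lie in $[0,Ck]$ and have mean $\mathcal I(g)\in[1/J,1]$. By Bernstein's inequality, their average deviates from its mean by more than $\epsilon\in(0,1)$ with probability at most $2\exp\{-n\epsilon^2/(Ck)\}$.

The unit sphere of $\mathcal G_k$ has an $\epsilon$-net with at most $(3/\epsilon)^{Ck}$ points, and $k^2/n\to0$. The square root of the average is a seminorm in $g$. By (A.4) and Lemma 3, it is bounded by $2\|g\|$ with probability tending to one. The convergence is therefore uniform on the sphere. By Lemma 3 again,

$$\tilde F_n(g)^2:=n^{-1}\sum_i\tilde F_{X_i}(g)^2=\{1+o_p(1)\}\,\mathcal I(g)\quad\text{uniformly on }\mathcal G_k. \tag{A.6}$$

On arrays, $\tilde F_n$ and $\{n^{-1}\sum_i\tilde D_{X_i}(w_i)^2\}^{1/2}$ are dual norms. The feasible points of (2.5) represent the extensions of $\tau_n$ from $\mathcal G_k$ to all arrays. By the Hahn–Banach theorem the minimum is attained, and
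$$\hat\sigma=\max_{0\neq g\in\mathcal G_k}\tau_n(g)/\tilde F_n(g).$$
With (A.6), this proves (A.3).

Let $\hat g$ attain this maximum, with $\tilde F_n(\hat g)=1$. Then
$$\hat\sigma=n^{-1}\sum_i\langle\hat g,w_i\rangle^\sim_{X_i}\le n^{-1}\sum_i\tilde F_{X_i}(\hat g)\tilde D_{X_i}(w_i)\le\hat\sigma .$$
Equality in the Cauchy–Schwarz inequality forces $\tilde D_{X_i}(w_i)=\hat\sigma\tilde F_{X_i}(\hat g)$. Hence, with probability tending to one,

$$\max_i\|w_i\|_{X_i}\le C\hat\sigma\sqrt k. \tag{A.7}$$

*Step 3: clipping.* Let $\chi$ denote clipping at the level $\kappa=k\hat\sigma$. Condition on $\mathcal X$, fix $i$, and put $r=\|w_i\|_{X_i}$. Write
$$\psi_j=\int w_{ij}\,dM_{ij}=y_j-R_j,\qquad y_j=\Delta_{ij}w_{ij}(T_{ij}),$$
where the compensator satisfies $|R_j|\le Cr$. Likewise $\bar\psi_j=\int\bar w_{ij}\,dM_{ij}=\chi(y_j)-\bar R_j$. Since $|w-\bar w|\le w^2/\kappa$, we have $|R_j-\bar R_j|\le Cr^2/\kappa$.

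The variable $\chi(y_j)-R_j-\chi(y_j-R_j)$ is bounded by $|R_j|$ in absolute value. It vanishes unless $|y_j|$ or $|\psi_j|$ exceeds $\kappa$, which has probability at most $Cr^2/\kappa^2$. Thus $\|\bar\psi_j-\chi(\psi_j)\|_2\le Cr^2/\kappa$.

The variance of a comonotone sum is $\frac12\iint[\sum_j\{q_j(u)-q_j(u')\}]^2du\,du'$, and all the differences in this sum have the same sign. Applying the increasing contraction $\chi$ cannot increase this variance. By (A.7), clipping therefore increases the worst-case standard deviation of each subject's contribution by a factor of at most $1+Ck^{-1/2}$.

For $g\in\mathcal G_k$ we also have
$$|(g,w-\bar w)|\le\|g\|_\infty(w,w)/\kappa\le Ck^{-1/2}\hat\sigma\|g\| .$$
Together with Lemma 3 and the constraint in (2.5), this gives $|(g,\bar w)-\tau_n(g)|\le o_p(1)\|g\|$, uniformly on $\mathcal G_k$. By (A.4), there is an $\mathcal X$-measurable $\zeta\in\mathcal G_k$ with $\|\zeta\|=o_p(1)$ such that $w^*=\bar w+\zeta$ satisfies

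$$(g,w^*)=\tau_n(g)\quad\text{for all } g\in\mathcal G_k. \tag{A.8}$$

*Step 4: linearization.* The score equations for $\hat\eta$ show that replacing $\bar w$ by $w^*$ does not change (2.6). Put $d=d_1+d_2$. By (A.8),

$$\begin{aligned}\hat\tau-\tau_n(\eta_n)={}&n^{-1}\sum_{i,j}\int w^*_{ij}\,dM_{ij}+\{(d_1,w^*)-[d_1,w^*]\}\\&+\{\tau_n(d_2)-[d_2,w^*]\}-[e^d-1-d,w^*].\end{aligned} \tag{A.9}$$

Both $(w^*,w^*)$ and $[w^*,w^*]$ are $O_p(1)$. Conditional independence of the subjects gives
$$E\Big[\sum_l\{(\phi_l,w^*)-[\phi_l,w^*]\}^2\ \Big|\ \mathcal X\Big]\le Ck\,(w^*,w^*)/n .$$
By (A.5), the second term of (A.9) is therefore $O_p(k/n)$. The third term is $O_p(k^{-2})$. The fourth is bounded by
$$C\|d\|_\infty[d,d]^{1/2}[w^*,w^*]^{1/2}=O_p(k^{3/2}/n).$$
All three terms are $o_p(n^{-1/2})$.

Let $S_n$ be $\sqrt n$ times the first term of (A.9). Its summands are bounded by $C\|w^*\|_\infty/\sqrt n=O_p(k/\sqrt n)$. By Lemma 1(a), Lemma 3 and Step 3, its conditional standard deviation is at most $\{1+o_p(1)\}\hat\sigma+O_p(\|\zeta\|)$. ∎

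Correcting a preliminary fit by residuals with balancing weights, as in (2.6), is a familiar device; see Athey, Imbens and Wager (2018). Here the weights minimize the comonotone variance.

**Proof of Theorem 1.** By (iii) and Lemma 2, $\sigma(\tau)$ is finite, and both $\tau$ and $\mathcal I^{1/2}$ are continuous in $\|\cdot\|$. In (3.1) we may therefore restrict attention to $g$ with smooth components and $\tau(g)\ne0$.

Apply Lemma 4 with $g_n=g$, and with $c_n$ the minimizer that defines $F_X^{(m)}(g)$. Let $m\to\infty$, using (A.2) and dominated convergence. Taking the supremum over $g$ proves (a).

By Lemma 5 and the conditional Jensen inequality, along every local sequence
$$E\min[n\{\hat\tau-\tau(\eta_n)\}^2,m]\le E\min(v_n,m)+o(1)\le\sigma^2(\tau)+o(1).$$
Choosing sequences that nearly attain the suprema in (A.1) proves (b).

Spline approximation in (A.3) gives $\hat\sigma\to\sigma(\tau)>0$ in probability. By Lindeberg's theorem, the Lévy distance between the conditional law of $S_n$ and $N(0,v_n)$ tends to zero in probability. Since $v_n\le\hat\sigma^2+o_p(1)$, (c) follows. ∎

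**Proof of Theorem 2.** Let $V_B$ be the common exposure of a class $B$. A sum over classes equals a sum over $j$ with weights $|B_j|^{-1}$. Thus, for bounded measurable $a$,

$$E\sum_BF_X\{z_B(a(V_B))\}^2=\int I\{v,a(v)\}\,dv. \tag{A.10}$$

With $\|\cdot\|_X$ in place of $F_X$, the left side equals $\int a^T\Gamma a$. Hence the same replacement in $I(v,\delta)$ gives $\delta^T\Gamma(v)\delta$, for almost every $v$. Condition (iii) bounds the eigenvalues of $\Gamma$ below by $c_0$ almost everywhere. By Lemma 2, $I(v)$ is therefore essentially bounded above and away from zero.

Define $I^{(m)}(v,\delta)$ by using $F_X^{(m)}$ in (3.2). Let $v_0$ be a Lebesgue point of $1/I$, and of $I^{(m)}(\cdot,\delta)$ for all $m$ and all rational $\delta$. Almost every point has this property. Put $H=[v_0-h,v_0+h]$.

For the upper bound, take $g\in\mathcal G$ with $\mathcal I(g)=1$. Then $\|g\|^2\le J$, so (iii) bounds $\int\gamma_j^2$, $|b|$ and $\int|a|^2$. Put $g_j^H=1(V_j\in H)\,a(V_j)^TZ_j$. Deleting the components of $g$ with $V_j\notin H$ does not increase $F_X$. Removing $\gamma_j+b^TW_j$ from the remaining components changes $\mathcal I^{1/2}$ by at most $C\sqrt h$. Hence $\mathcal I(g^H)\le1+C\sqrt h$.

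If at most one class has its exposure in $H$, then $F_X(g^H)^2$ equals the sum in (A.10) formed with $a1_H$. The other subjects contribute at most $C\varrho(2h)\int|a|^2$ to (A.10). Therefore, uniformly in $g$,
$$\int_Ha_1(v)^2I(v)\,dv\le\int_HI\{v,a(v)\}\,dv\le1+o(1).$$
The Cauchy–Schwarz inequality now gives
$$\sigma^2(\tau_n)\le\{1+o(1)\}\,h\int\frac{K_h(v-v_0)^2}{I(v)}\,dv\longrightarrow\frac{\nu_0}{I(v_0)} .$$
As in the proof of Theorem 1, Lemma 5 yields $\mathcal R\le\nu_0/I(v_0)$ for the estimator (2.6).

For the lower bound, fix $m$ and a rational $\delta$ with $\delta_1=1$. Let $c^B$ be the minimizer that defines $F_X^{(m)}\{z_B(\delta)\}$. Put
$$g_{nj}=h^{1/2}K_h(V_j-v_0)\,\delta^TZ_j,\qquad c_{nj}=h^{1/2}K_h(V_j-v_0)\,c_j^{B_j}.$$
This is a local perturbation, because $h^{-5/2}=O(\sqrt n)$. It has $\tau_n(g_n)=\nu_0$.

By (v), subjects with two classes in $H$ have probability $o(h)$, and their squared scores are $O(1/h)$. Applying Lemma 1(d) to the other subjects, we obtain
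$$E\|s(g_n,c_n)\|_\vee^2\le h\int K_h(v-v_0)^2I^{(m)}(v,\delta)\,dv+o(1)\longrightarrow\nu_0I^{(m)}(v_0,\delta).$$
Lemma 4 gives $\mathcal R\ge\nu_0/I^{(m)}(v_0,\delta)$ for every estimator. Let $m\to\infty$ and take the supremum over $\delta$.

Finally, the spline interpolants of these $g_n$ have error $O(\sqrt n\,k^{-2})=o(1)$. Substituting them in (A.3), and using the upper bound on $\sigma(\tau_n)$, shows that $\hat\sigma^2\to\nu_0/I(v_0)$ in probability. The coverage statement follows as before. ∎

**Proof of Corollary 1.** As shown after (A.10), replacing $F_X$ by $\|\cdot\|_X$ turns $I(v)$ into $\Gamma(v)$. The two bounds then follow from Lemma 2.

If $z_B(1)$ has at most one nonzero component, the two norms agree on it, by Lemma 1(d) and the orthogonality of $M_j$ and $M_j^c$. If it has two nonzero components, the two corresponding functions $q_j$ are both positive near zero. Then $\int\max_jq_j^2<\int\sum_jq_j^2$, and Lemma 1(d) gives $F_X\{z_B(1)\}<\|z_B(1)\|_X$. ∎

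**Proof of Theorem 3.** Take $\bar w=0$, and let $w^*\in\mathcal G_k$ solve (A.8). Steps 1 and 4 of Lemma 5 then apply without any pilot fit. By (A.4), $w^*$ is within $o_p(1)$ of the orthogonal projection of $g^\circ$ on $\mathcal G_k$. That projection converges to $g^\circ$, which gives the stated influence function.

Since $\mathcal I(g)\le\|g\|^2$, we have $\sigma_0\le\sigma(\tau)$. Lemma 2 gives $\tau(g)=E\langle g,g^\circ\rangle_X\le\mathcal I(g)^{1/2}\sigma_{\rm WI}$, so $\sigma(\tau)\le\sigma_{\rm WI}$. Lemma 1(a) gives $\sigma_{\rm WI}^2\le J\sigma_0^2$.

The unit vector $J^{-1/2}(1,\dots,1)$ has inner product $J^{-1/2}$ with each coordinate vector. The sum of the projections on these two vectors therefore has largest eigenvalue $1+J^{-1/2}$. Hence, for all $y\in\mathbb R^J$,
$$J^{-1/2}\Big(\sum_jy_j\Big)^2+J^{1/2}\max_jy_j^2\le(1+\sqrt J)\sum_jy_j^2 .$$
Apply this with $y_j=q_j(u)$, the rearrangements of $s(g,0)$, and integrate over $u$ and $X$. By Lemma 1(d) and the arithmetic–geometric mean inequality,
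$$2\{E\,D_X(g)^2\cdot\mathcal I(g)\}^{1/2}\le(1+\sqrt J)\|g\|^2 .$$
By continuity this also holds at $g^\circ$. Since $\sigma(\tau)\ge\|g^\circ\|^2/\mathcal I(g^\circ)^{1/2}$, inequality (3.3) follows.

For equality, take $\beta=0$, $\alpha=0$, $\lambda_{0j}=1$, $A_j=1$ and $\mu_j=0$. Let the $V_j$ be uniform, and let $\xi$ and the $Z_j$ be fair signs, all independent. Put $W_j=\xi y_j$ with $y=(1+\sqrt J,1,\dots,1)$. Conditions (i)–(iii) hold.

Let $\tau=\beta$ and $\rho=1-e^{-1}$. The direction $W$ is orthogonal to all nuisance directions, so $g^\circ=W/(\rho|y|^2)$. Given $X$, the scores $s_j(W,0)$ are distributed as positive multiples of one variable. Since $|y|^2=2\sum_jy_j$,
$$\sigma_{\rm WI}^2=\frac{(\sum_jy_j)^2}{\rho|y|^4}=\frac1{4\rho}.$$
The symmetry argument for (5.1) gives $\sigma^{-2}(\beta)=\mathcal I(W)=\rho y_1^2$. The ratio of the two variances is $(1+\sqrt J)^2/4$. ∎

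**Proof of Corollary 2.** By Lemma 1(d), $\mathcal I(g)\ge Es_1(g,0)^2$ for every $g$.

Conversely, fix $(\gamma_1,b,a)$. Put $t_j=\Lambda_{01}^{-1}\circ\Lambda_{0j}$ and $\gamma_j=\gamma_1\circ t_j$, and note that $t_j(t)\le t$. Given $X$, a change of time shows that $s_j(g,0)$ has the law of
$$\int_0^{t_j(C_1\wedge A_1)}g_1\,dM_1 .$$
Conditionally on $C_1$, this integral stops a martingale whose final value is $s_1(g,0)$. It is therefore dominated by $s_1(g,0)$ in the convex order. Thus $L_j\le L_1$ for all $j$, and $\mathcal I(g)\le Es_1(g,0)^2$ for this choice of $g$.

Since $\tau$ does not involve the $\gamma_j$, we conclude that $\sigma^2(\tau)=\sup_g\tau(g)^2/Es_1(g,0)^2$. This is the information bound for type 1 alone. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Statist. Soc. B*, **80**, 597–623.

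Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *Proc. IEEE Int. Symp. Information Theory*.

Cai, J., Fan, J., Jiang, J. and Zhou, H. (2008). Partially linear hazard regression with varying coefficients for multivariate survival data. *J. R. Statist. Soc. B*, **70**, 141–158.

Cai, J., Fan, J., Zhou, H. and Zhou, Y. (2007). Hazard models with varying coefficients for multivariate failure time data. *Ann. Statist.*, **35**, 324–354.

Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio parameters based on correlated failure time data. *Biometrika*, **82**, 151–164.

Cocci, M. D. and Plagborg-Møller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

Davis, M. H. A. (1976). The representation of martingales of jump processes. *SIAM J. Control Optim.*, **14**, 623–638.

de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088 (first version 2021).

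Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. *Lifetime Data Anal.*, **8**, 5–19.

Huang, J. Z., Kooperberg, C., Stone, C. J. and Truong, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.*, **28**, 961–999.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

Kertz, R. P. and Rösler, U. (1992). Stochastic and convex orders and lattices of probability measures, with a martingale interpretation. *Israel J. Math.*, **77**, 129–164.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli*, **23**, 2784–2807.

Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

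Spiekerman, C. F. and Lin, D. Y. (1998). Marginal regression models for multivariate failure time data. *J. Amer. Statist. Assoc.*, **93**, 1164–1175.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, **36**, 423–439.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wei, L. J., Lin, D. Y. and Weissfeld, L. (1989). Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. *J. Amer. Statist. Assoc.*, **84**, 1065–1073.

Yu, Z. and Lin, X. (2008). Nonparametric regression using local kernel estimating equations for correlated failure time data. *Biometrika*, **95**, 123–137.
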